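\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\FN}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\FS}[1]{\|#1\|_{\mathrm{F}}^2}
\newcommand{\TN}[1]{\|#1\|_2}
\newcommand{\TS}[1]{\|#1\|_2^2}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal CUR Matrix Decompositions for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boutsidis and Woodruff showed that $O(k/\eps)$ columns $C$ and rows $R$ of an $m\times n$ matrix $A$, joined by a matrix $U$ of rank at most $k$, achieve $\FS{A-CUR}\le(1+\eps)\FS{A-A_k}$. This size is optimal for the worst sequence of singular values. We determine the optimal size for \emph{every} sequence of singular values. Up to absolute constant factors in the size and in $\eps$, it is the least $s$ with
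$\sum_{i\le k}\min\{\sigma_i^2,\FS{A-A_s}/s\}\le\eps\FS{A-A_k}$.
This number never exceeds $\lceil k/\eps\rceil$, and it is $\Theta(k\eps^{-1/(2\alpha)})$ when $\sigma_i=i^{-\alpha}$. We give an algorithm that attains it without knowing the singular values. The algorithm succeeds with probability $1-\delta$ and takes time $O(\nnz(A)+m+n+\poly(k/(\eps\delta)))$, in which the polynomial is no longer multiplied by the dimensions of $A$. The matching lower bound cannot be derived from column subset selection. We prove it with an uncertainty principle between the columns and the rows.
\end{abstract}

\section{Introduction}\label{sec:intro}

A CUR decomposition approximates $A\in\R^{m\times n}$ by a product $CUR$, where $C$ consists of $c$ columns of $A$, $R$ consists of $r$ rows of $A$, and $U\in\R^{c\times r}$. Its benchmark is the truncated SVD $A_k$, the best approximation of rank $k$. Unlike singular vectors, the factors $C$ and $R$ keep the sparsity and the meaning of the data. The price is that more than $k$ columns and rows are usually needed.

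\begin{definition}[The CUR problem]\label{def:cur}
Let $1\le k<\rank(A)$ and $0<\eps<1$. A \emph{$(k,\eps)$-CUR} of $A$ is a CUR decomposition with $\rank(U)\le k$ and
\[
\FS{A-CUR}\le(1+\eps)\FS{A-A_k}.
\]
Its \emph{size} is $\max\{c,r\}$. The problem is to find a $(k,\eps)$-CUR of small size quickly.
\end{definition}

The main theorem of Boutsidis and Woodruff~\cite{BW} gives size $O(k/\eps)$, with constant probability, in time $O(\nnz(A)\log n+(m+n)\poly(\log n,k,1/\eps))$. Song, Woodruff, and Zhong~\cite{SWZ} removed the logarithms. Size $\Omega(k/\eps)$ is necessary in the worst case~\cite{DV,BDM,BW}, but the hard matrices are special: a few large singular values are followed by a long flat tail. Three questions remain.
\begin{enumerate}
\item \textbf{Optimal size for a given spectrum:} How many columns and rows are needed for matrices with prescribed singular values?
\item \textbf{Adaptive CUR:} Can one algorithm attain this size for all spectra, without being told the spectrum?
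\item \textbf{Running time:} The output is two lists of indices and a small matrix. Is the term $(m+n)\poly(k/\eps)$, which dominates on very sparse inputs, avoidable?
\end{enumerate}
We answer the first question up to constants, and the other two affirmatively.

\subsection{Outline}
Subsections~\ref{sec:con} and~\ref{sec:over} state the results and the ideas behind them, and Section~\ref{sec:prior} compares them with earlier work. Section~\ref{sec:old} collects known tools. Section~\ref{sec:new} develops the sampling procedure that removes the dimensions from the additive term. The algorithm is in Section~\ref{sec:alg} and the lower bound is in Section~\ref{sec:lower}.

\subsection{Summary of contributions}\label{sec:con}
The \emph{spectrum} of $A$ is its list of nonzero singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$. Put $\sigma_i=0$ for $i>\rho$, and
\[
\lambda_i=\sigma_i^2,\qquad \tau_s=\sum_{i>s}\lambda_i=\FS{A-A_s},\qquad \kappa_s=\frac{\tau_s}{s}.
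\]
For another matrix $B$ we write $\tau_s(B)$ and $\kappa_s(B)$. With $k$ fixed, define
\begin{equation}\label{eq:phi}
\Phi(s)=\sum_{i=1}^k\min\{\lambda_i,\kappa_s\},\qquad
s^*(\eps)=\min\{s\in\mathbb{N},\ s\ge1:\ \Phi(s)\le\eps\tau_k\}\quad(\eps>0).
\end{equation}
For $s\ge k$ we have $\Phi(s)\le k\tau_k/s$. Hence $s^*(\eps)\le\lceil k/\eps\rceil$ for $\eps\le1$.

Our first contribution is the following algorithm.

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]\label{thm:mainr}
Given $A\in\R^{m\times n}$, $1\le k<\rank(A)$, and $\eps,\delta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\delta$, a $(k,\eps)$-CUR with
\[
c,\ r=O\big(s^*(\eps/2)\big).
\]
Its running time is
\[
O\big(\nnz(A)+m+n+\poly(k/(\eps\delta))\big).
\]
\end{theorem}

The size is always $O(k/\eps)$. If $A$ has no zero rows or columns and $k/(\eps\delta)$ is at most a small fixed power of $\nnz(A)$, the whole computation takes $O(\nnz(A))$ time. We have not tried to lower the degree of the polynomial, which is large.

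Our second contribution shows that $\Phi$ is the right quantity for every spectrum.

\begin{theorem}[Restatement of Theorem~\ref{thm:lower}]\label{thm:lowerr}
For every spectrum, every $1\le k<\rho$, and every $s\ge1$, some matrix $A$ with this spectrum satisfies
\[
\FS{A-CUR}\ge\tau_k+\frac{\Phi(3000s)}{600}
\]
for all CUR decompositions of size at most $s$ with $\rank(U)\le k$.
\end{theorem}

Let $N(\eps)$ be the least positive integer such that all matrices with the given spectrum have a $(k,\eps)$-CUR of size at most $N(\eps)$.

\begin{corollary}\label{cor:opt}
For every spectrum, with absolute constants,
\[
\Omega\big(s^*(600\eps)\big)\le N(\eps)\le O\big(s^*(\eps)\big).
\]
If $k\lambda_k>600\eps\tau_k$, then $N(\eps)=\Theta(s^*(\eps))$, and the size in Theorem~\ref{thm:mainr} is $O(N(\eps))$.
\end{corollary}

The last condition says that $\sigma_k$ is not negligible at accuracy $\eps$. For any spectrum and any $k$, it holds for all small $\eps$. Table~\ref{tab:ex} evaluates~\eqref{eq:phi} in three cases.

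\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Spectrum & Optimal size $N(\eps)$\\ \hline
$k$ very large values, then a flat tail & $\Theta(k/\eps)$\\ \hline
$\sigma_i=i^{-\alpha}$, fixed $\alpha>1/2$ & $\Theta(k\,\eps^{-1/(2\alpha)})$\\ \hline
$\sigma_i=q^{i}$, fixed $0<q<1$ & $\Theta(k+\log(1/\eps))$\\ \hline
\end{tabular}
\caption{Optimal sizes, for $\eps$ below a constant and $\rho$ sufficiently large.}\label{tab:ex}
\end{table}

\subsection{Overview of techniques}\label{sec:over}

\subsubsection{The size}
Known sparsification results give $O(s)$ columns whose span contains $A$ up to squared \emph{spectral} error $\kappa_s/2$, and likewise $O(s)$ rows. Each of the leading $k$ singular directions can then be kept at cost $\kappa_s$ or dropped at cost $\lambda_i$. Taking the cheaper option gives $\Phi(s)$. This existence argument is short. The work lies in implementing it within the stated time and in proving that nothing better is possible.

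\subsubsection{The running time}
We never form a dense matrix with $m$ or $n$ rows and $k$ columns. Instead we write $A$ implicitly as a low-rank product plus a residual. We then estimate the column norms of the coefficient matrix and of the residual with one Gaussian vector each. Some columns are badly underestimated, and we do not try to prevent this. Their expected total contribution is tiny, so they can be ignored, and no union bound over the $n$ columns is needed. What remains is a pool of $\poly(k/(\eps\delta))$ candidate columns. A small sketch of the pool reveals both the right value of $s$ and the columns to keep.

\subsubsection{The lower bound}
The lower bound in~\cite{BW} treats columns and rows separately. That cannot work for all spectra. If $\sigma_1=\dots=\sigma_\rho$, any $k$ linearly independent columns span an optimal rank-$k$ approximation, and so do any $k$ independent rows. Yet Theorem~\ref{thm:lowerr} forces size $\Omega(\rho)$ once $\eps\le k/(600\rho)$. The obstruction is that the columns and the rows must support the \emph{same} approximation. For this reason our bound concerns $\max\{c,r\}$.

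We use Walsh matrices to tie each leading direction to a share of the tail. A few columns cannot isolate that direction from its share, whatever the shape of the tail. A budget of $s$ columns therefore isolates only a small coordinate subspace of the leading singular space, and the same holds for rows. We rotate the two coordinate systems against each other so that any two such subspaces are far apart. This handles singular values close to $\sigma_k$. A weighted block-diagonal construction handles those well above $\sigma_k$.

\section{Related work}\label{sec:prior}

Drineas, Mahoney, and Muthukrishnan~\cite{DMM} gave the first relative-error CUR algorithm, and Wang and Zhang~\cite{WZ} reduced its size. Table~\ref{tab:prior} compares these results with~\cite{BW,SWZ} and with ours. The recent survey~\cite{EKN} quotes the $O(k/\eps)$ bound of~\cite{BW} for relative error. With exactly $k$ columns and rows, Cortinovis and Kressner~\cite{CK} obtain squared error $(2k+2)\tau_k$.

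\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Reference & $c$ & $r$ & $\rank(U)\le$ & Time, if $m=\Theta(n)$\\ \hline
\cite{DMM} & $O(k\log k/\eps^2)$ & $O(c\log c/\eps^2)$ & $c$ & $O(n^3)$\\ \hline
\cite{WZ} & $O(k/\eps)$ & $O(k/\eps^2)$ & $c$ & $O(n^2k/\eps+n\poly(k/\eps))$\\ \hline
\cite{BW} & $O(k/\eps)$ & $O(k/\eps)$ & $k$ & $O(\nnz(A)\log n+n\poly(\log n,k/\eps))$\\ \hline
\cite[Thm.~C.48]{SWZ} & $O(k/\eps)$ & $O(k/\eps)$ & $k$ & $O(\nnz(A)+n\poly(k/\eps))$\\ \hline
Theorem~\ref{thm:main} & $O(s^*(\eps/2))$ & $O(s^*(\eps/2))$ & $k$ & $O(\nnz(A)+n+\poly(k/\eps))$\\ \hline
\end{tabular}
\caption{Relative-error CUR algorithms, at constant success probability.}\label{tab:prior}
\end{table}

The quantity $\kappa_s$ is familiar from upper bounds. It is the regularization parameter of the ridge leverage scores of Cohen, Musco, and Musco~\cite{CMM}. It also appears in the spectral error bounds of Cohen, Nelson, and Woodruff~\cite{CNW}, whose sparsification theorem supplies our existence argument. Derezi\'nski, Khanna, and Mahoney~\cite{DKM} showed that spectral decay improves the guarantees for column subset selection.

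Our sampling step produces a projection-cost preserving sketch in the sense of~\cite{CEMMP}, and the last step of its analysis follows~\cite{CEMMP,CMM}. Crude leverage scores from a constant number of Gaussian vectors, paid for by oversampling by a small power of $n$, are used in~\cite{LMP,CLMMPS}.

The $\Omega(k/\eps)$ lower bounds of~\cite{DV,BDM,BW} use block-diagonal matrices with a flat tail. Lemma~\ref{lem:far} is a weighted version of this idea for arbitrary tails. Osinsky~\cite{Osi} gives further worst-case lower bounds for column approximation. The closest results for arbitrary spectra that we know come from numerical integration and function recovery. Hinrichs, Krieg, Novak, and Vyb\'iral~\cite{HKNV} and Krieg and Vyb\'iral~\cite{KV} prove lower bounds of order $\kappa_s$ on the squared error from $s$ function values, and Dolbeault, Krieg, and Ullrich~\cite{DKU} prove the matching upper bound. Lemma~\ref{lem:walsh} is a dyadic analogue of those lower bounds. They concern one direction and one-sided sampling, whereas a CUR decomposition is two-sided and is free to choose which $k$ directions it approximates. To control that choice we use an uncertainty principle in the spirit of Kashin's splitting theorem~\cite{Kas,LV}.

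\section{Tools from existing literature}\label{sec:old}

As in~\cite{BW}, we count exact arithmetic operations and charge cubic time for an SVD. Uniform and Gaussian random numbers have unit cost. We write $P_C=CC^\dagger$ and $P_R=R^\dagger R$. All projectors are orthogonal, and $\preceq$ is the semidefinite order.

\subsection{Column selection with spectral error}
For a matrix $M$ and an integer $s\ge1$, let
\begin{equation}\label{eq:white}
G=MM\T+\kappa_s(M)I,\qquad F=(G^\dagger)^{1/2}M .
\end{equation}
Then $M=G^{1/2}F$. A nonzero squared singular value $\lambda$ of $M$ becomes $\lambda/(\lambda+\kappa_s(M))$ in $F$. The first $s$ of these sum to at most $s$, and so do the others. Thus $\TN{F}\le1$ and $\FS{F}\le2s$. Moreover, for any $S$,
\begin{equation}\label{eq:sandwich}
\TN{FSS\T F\T-FF\T}\le\xi
\quad\Longrightarrow\quad
-\xi G\preceq MSS\T M\T-MM\T\preceq\xi G .
\end{equation}

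\begin{lemma}[{\cite[Section 4]{CNW}, extending~\cite{BSS}}]\label{lem:cnw}
Given $F$, an integer $s\ge1$, and $0<\xi<1/2$, a deterministic polynomial-time algorithm finds a diagonal matrix $S$ with $O(s/\xi^2)$ nonzero entries such that
\[
\TN{FSS\T F\T-FF\T}\le\xi\big(\TS{F}+\FS{F}/s\big).
\]
\end{lemma}

\begin{lemma}\label{lem:select}
Given $M$ and $s\ge1$, one can find in deterministic polynomial time a set $J$ of $O(s)$ column indices such that the submatrix $M_J$ satisfies $\TS{M-M_JM_J^\dagger M}\le\kappa_s(M)/4$. We write $J=\mathit{Select}(M,s)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cnw} to $F$ from~\eqref{eq:white} with $\xi=1/15$, and let $J$ be the support of $S$. By~\eqref{eq:sandwich}, $\frac45MM\T\preceq MSS\T M\T+\frac15\kappa_s(M)I$. Multiply on both sides by $I-M_JM_J^\dagger$, which annihilates $MS$.
\end{proof}

\subsection{Sparse subspace embeddings}
A \emph{sparse embedding} $\Pi$ with $d$ rows has one nonzero entry in each column. It is a random sign in a uniformly random row, and all choices are independent. Applying $\Pi$ takes constant time per nonzero entry of the input. We have $\E\,\Pi\T\Pi=I$, and for fixed $Y$ and $Z$,
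\begin{equation}\label{eq:amm}
\E\FS{Y\T\Pi\T\Pi Z-Y\T Z}\le\frac2d\FS{Y}\FS{Z};
\end{equation}
see~\cite{CW,NN,Woo}. We recall two standard consequences.

\begin{lemma}\label{lem:embed}
Let $Q$ have at most $q$ orthonormal columns, and let $Y$ be fixed.
\begin{enumerate}
\item[(a)] If $d\ge2q^2/(\xi^2\delta)$, then $\TN{Q\T\Pi\T\Pi Q-I}\le\xi$ with probability at least $1-\delta$.
\item[(b)] If $d\ge8q^2/\delta$, then with probability at least $1-2\delta$ the bound in (a) holds with $\xi=1/2$, and
$\FS{Y-Q(\Pi Q)^\dagger\Pi Y}\le2\FS{Y-QQ\T Y}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:amm} and Markov's inequality. For (b), let $Y_\perp=Y-QQ\T Y$. In the same way, $\FN{Q\T\Pi\T\Pi Y_\perp}\le\FN{Y_\perp}/2$ with probability at least $1-\delta$. The claim follows from the orthogonal decomposition
\[
Y-Q(\Pi Q)^\dagger\Pi Y=Y_\perp-Q(Q\T\Pi\T\Pi Q)^{-1}Q\T\Pi\T\Pi Y_\perp .\qedhere
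\]
\end{proof}

\subsection{Computing the middle factor}
For any $\hat A,\hat C,\hat R$, the matrix
\begin{equation}\label{eq:ft}
U=\hat C^\dagger\big(P_{\hat C}\hat AP_{\hat R}\big)_k\hat R^\dagger
\end{equation}
minimizes $\FN{\hat A-\hat CU\hat R}$ subject to $\rank(U)\le k$~\cite{FT}. Sketching such a problem on both sides is a known technique (see, e.g.,~\cite{SWZ,WZZ}). We prove the version that we need.

\begin{lemma}\label{lem:core}
Let $C$ and $R$ consist of at most $q$ distinct columns and rows of $A$, respectively, and let $0<\xi\le1/20$. In time $O(\nnz(A)+m+n+\poly(q/(\xi\delta)))$ one can compute $U$ of rank at most $k$ such that, with probability at least $1-3\delta$,
\[
\FS{A-CUR}\le(1+10\xi)\min_{\rank(U')\le k}\FS{A-CU'R}.
\]
We write $U=\mathit{Core}(A,C,R,k,\xi,\delta)$.
\end{lemma}
\begin{proof}
Take independent sparse embeddings $\Pi_1,\Pi_2$ with $d=\lceil6q^2/(\xi^2\delta)\rceil$ rows. Apply~\eqref{eq:ft} to $\hat A=\Pi_1A\Pi_2\T$, $\hat C=\Pi_1C$, and $\hat R=R\Pi_2\T$. This takes the stated time.

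For the analysis, let $Q_C$ and $Q_R$ be orthonormal bases for the column space of $C$ and the row space of $R$. Put
\[
D=A-P_CAP_R,\qquad D_1=Q_C\T\Pi_1\T\Pi_1D,\qquad \Gamma=D_1\Pi_2\T\Pi_2Q_R .
\]
Since $Q_C\T DQ_R=0$, applying~\eqref{eq:amm} first to $\Pi_2$ and then to $\Pi_1$ gives
\[
\E\FS{\Gamma}\le\E\FS{D_1Q_R}+\frac{2q}d\,\E\FS{D_1}
\le\frac{2q}d\Big(2+\frac{2q}d\Big)\FS{D}\le\xi^2\delta\FS{D}.
\]
So with probability at least $1-3\delta$ we have $\FN{\Gamma}\le\xi\FN{D}$, and Lemma~\ref{lem:embed}(a) holds for both $(\Pi_1,Q_C)$ and $(\Pi_2,Q_R)$.

For any $U'$ we can write $A-CU'R=D+Q_CYQ_R\T$. The true objective is $f(U')=\FS{D}+\FS{Y}$, and the sketched objective is
\[
\FS{\Pi_1D\Pi_2\T}+2\tr(\Gamma\T Y)+\FS{\Pi_1Q_CYQ_R\T\Pi_2\T}.
\]
Replace its first term by $\FS{D}$, which does not change the minimizers. The result differs from $f(U')$ by at most $2\xi\FN{D}\FN{Y}+3\xi\FS{Y}\le4\xi f(U')$. Hence $U$ is optimal within the factor $(1+4\xi)/(1-4\xi)\le1+10\xi$.
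\end{proof}

\section{A new column sampling tool}\label{sec:new}

The next lemma replaces $A$ by a pool of columns whose number does not depend on $m$ or $n$. It uses one two-sided sketch and a constant number of matrix--vector products.

\begin{lemma}\label{lem:pool}
Let $A\ne0$, let $K\ge1$ be an integer, and let $\xi,\delta\in(0,1)$. In time $O(\nnz(A)+m+n+\poly(K/(\xi\delta)))$ one can compute a matrix $B$ of at most $p=\poly(K/(\xi\delta))$ distinct rescaled columns of $A$ such that, with probability at least $1-9\delta$,
\begin{align}
(1-\xi)AA\T&\preceq BB\T+\xi\kappa_KI,\label{eq:poola}\\
|\tau_j(B)-\tau_j|&\le5\xi\tau_j\qquad\text{for all }0\le j\le K.\label{eq:poolb}
\end{align}
We write $B=\mathit{Pool}(A,K,\xi,\delta)$.
\end{lemma}

\begin{proof}
We use the convention $0/0=0$. Set
\[
d_1=\Big\lceil\frac{8K^2}\delta\Big\rceil,\quad
d_2=\Big\lceil\frac{8d_1^2}\delta\Big\rceil,\quad
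\beta=\frac{8Kd_1}\delta,\quad
\gamma=\frac{\xi\delta}{24K},\quad
p=\Big\lceil\frac{72K\beta}{\gamma^2\delta^2\xi^2}\Big\rceil .
\]

\emph{The procedure.} Draw independent sparse embeddings $\Pi_1\in\R^{d_1\times m}$ and $\Pi_2\in\R^{d_2\times n}$, and compute $(\Pi_1A\Pi_2\T)^\dagger$. Define, without forming them,
\[
X=(\Pi_1A\Pi_2\T)^\dagger\Pi_1A,\qquad Y=A-A\Pi_2\T X .
\]
Draw independent standard Gaussian vectors $g,g'$, and compute $u=X\T g$ and $v=Y\T g'$ by applying the factors one at a time. Let $\pi_j$ be proportional to $u_j^2/\TS{u}+v_j^2/\TS{v}$ (or uniform, if $u=v=0$). Draw $p$ independent indices from $\pi$, which takes $O(n+p)$ time by the alias method~\cite{Vose}. If $j$ is drawn $n_j$ times, put $\omega_j=n_j/(p\pi_j)$. The columns of $B$ are the vectors $\sqrt{\omega_j}Ae_j$ with $n_j>0$. All of this takes the stated time.

\emph{Step 1: $X$ and $Y$ control the ridge leverage scores.} Apply Lemma~\ref{lem:embed}(b) to $\Pi_1$, the matrix $A$, and a basis for the range of $A_K$. It gives a matrix within squared distance $2\tau_K$ of $A$ whose rows lie in the row space of $\Pi_1A$. Let $V$ be an orthonormal basis for this row space, and apply the lemma again to $\Pi_2$, the matrix $A\T$, and the basis $V$.

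Write $\Pi_1A=LV\T$, where $L$ has full column rank. Since $V\T\Pi_2\T$ has full row rank, we get $X=(V\T\Pi_2\T)^\dagger V\T$. Hence, with probability at least $1-4\delta$,
\[
\FS{X}\le2d_1,\qquad \FS{Y}\le4\tau_K .
\]
Let $G$ and $F$ be as in~\eqref{eq:white}, with $M=A$ and $s=K$. By Markov's inequality, $\FS{F\Pi_2\T}\le2K/\delta$ with probability at least $1-\delta$. Fix $\Pi_1,\Pi_2$ with all these properties.

Put $x_j=\TS{Xe_j}/\FS{X}$ and $y_j=\TS{Ye_j}/\FS{Y}$. From $F=F\Pi_2\T X+(G^\dagger)^{1/2}Y$ we obtain
\begin{equation}\label{eq:scores}
\TS{Fe_j}\le2\cdot\frac{2K}\delta\cdot2d_1x_j+8Ky_j\le\beta(x_j+y_j).
\end{equation}
Here we used $\TN{G^\dagger}\le K/\tau_K$ if $\tau_K>0$, and $Y=0$ if $\tau_K=0$.

\emph{Step 2: sampling.} Let $z_j=\TN{(A-A_K)e_j}/\sqrt{\tau_K}$, and let $f_j$ be the vector $Fe_j$ with the extra coordinate $z_j$ appended. For $i>K$ we have $\lambda_i+\kappa_K\le2\tau_K$, so the SVD of $A$ gives $z_j^2\le2\TS{Fe_j}$. Thus
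\[
\TS{f_j}\le3\TS{Fe_j},\qquad \sum_j\TS{f_j}\le3K .
\]
We claim that, except with probability $4\delta$,
\begin{equation}\label{eq:conc}
\Big\|\sum_j(\omega_j-1)f_jf_j\T\Big\|_2\le\xi .
\end{equation}

Call $j$ \emph{bad} if $|u_j|<\gamma\TN{Xe_j}$ or $|v_j|<\gamma\TN{Ye_j}$, and \emph{good} otherwise. Each $j$ is bad with probability at most $2\gamma$, and $\E[\omega_j\mid g,g']\le1$. Therefore
\[
\E\sum_{j\text{ bad}}(\omega_j+1)\TS{f_j}\le12K\gamma=\xi\delta/2 .
\]
So the bad indices contribute at most $\xi/2$ to~\eqref{eq:conc}, except with probability $\delta$.

Except with probability $2\delta$, we have $\TS{u}\le\FS{X}/\delta$ and $\TS{v}\le\FS{Y}/\delta$. For such $g,g'$, every good $j$ satisfies, by~\eqref{eq:scores},
\[
\pi_j\ge\frac{\gamma^2\delta}2(x_j+y_j)\ge\frac{\gamma^2\delta}{6\beta}\TS{f_j}.
\]
Given $g,g'$, the good part of the sum in~\eqref{eq:conc} is an average of $p$ independent centered matrices. Its expected squared Frobenius norm is at most
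\[
\frac1p\sum_{j\text{ good}}\frac{\|f_j\|_2^4}{\pi_j}\le\frac{18K\beta}{p\gamma^2\delta}\le\frac{\xi^2\delta}4 .
\]
So it too contributes at most $\xi/2$, except with probability $\delta$. This proves the claim.

\emph{Step 3: the conclusions.} Let $\Delta=BB\T-AA\T$. The leading block of~\eqref{eq:conc}, with~\eqref{eq:sandwich}, gives $-\xi G\preceq\Delta\preceq\xi G$. This proves~\eqref{eq:poola}. It also shows that every projector $P$ of rank at most $K$ satisfies
\begin{equation}\label{eq:smallproj}
|\tr(P\Delta)|\le\xi\big(\FS{PA}+\tau_K\big).
\end{equation}
Let $P_0$ project onto the range of $A_K$. The last diagonal entry of~\eqref{eq:conc} gives $|\tr((I-P_0)\Delta)|\le\xi\tau_K$.

Now let $P$ be any projector of rank at most $K$, and let $P_1$ project onto the sum of the ranges of $P$ and $P_0$. Then
\[
I-P=(I-P_0)-(P_1-P_0)+(P_1-P),
\]
and $P_1-P_0$ and $P_1-P$ are projectors of rank at most $K$. Applying~\eqref{eq:smallproj} to them yields
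\[
\big|\FS{(I-P)B}-\FS{(I-P)A}\big|\le4\xi\tau_K+\xi\FS{(I-P)A}\le5\xi\FS{(I-P)A}.
\]
Minimizing over projectors of rank at most $j$ proves~\eqref{eq:poolb}.
\end{proof}

\section{Input-sparsity-time CUR of optimal size}\label{sec:alg}

\subsection{Algorithm description}
The algorithm builds one pool of columns and one pool of rows. It estimates $s^*$ from the first pool, thins both pools to $O(s^*)$ members, and computes $U$ from sketches. The estimate uses the identity
\begin{equation}\label{eq:psi}
\tau_k+\Phi(s)=\min_{0\le j\le k}\Big(\tau_j+\frac js\,\tau_s\Big),
\end{equation}
in which the minimum is attained at $j=|\{i\le k:\lambda_i>\kappa_s\}|$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} A rank-$k$ CUR whose size adapts to the spectrum.

\smallskip
\textbf{Input:} $A$, $k$, $\eps$, $\delta$. Set $K=\lceil2k/\eps\rceil$, $\xi=\eps/500$, and $\delta_0=\delta/23$.
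\begin{enumerate}
\item \textbf{Build the pools.} Let $B_1=\mathit{Pool}(A,K,\xi,\delta_0)$ and $B_2=\mathit{Pool}(A\T,K,\xi,\delta_0)$, each with at most $p$ columns. Compute $\hat B_i=\Pi_iB_i$ for $i=1,2$, using new sparse embeddings with $\lceil2p^2/(\xi^2\delta_0)\rceil$ rows.
\item \textbf{Choose the size.} Put $\hat\tau_j=\tau_j(\hat B_1)$. Let $s$ be the least integer in $[1,K]$ with
\[
\min_{0\le j\le k}\big(\hat\tau_j+j\hat\tau_s/s\big)\le(1+0.6\eps)\hat\tau_k ,
\]
or $s=K$ if there is none.
\item \textbf{Construct $C$ and $R$.} Let $C$ consist of the columns of $A$ that correspond to $\mathit{Select}(\hat B_1,s)$, and $R$ of the rows of $A$ that correspond to $\mathit{Select}(\hat B_2,s)$.
\item \textbf{Construct $U$.} Let $U=\mathit{Core}(A,C,R,k,\xi,\delta_0)$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Running time analysis}\label{sec:time}
The calls to $\mathit{Pool}$ and $\mathit{Core}$ are covered by Lemmas~\ref{lem:pool} and~\ref{lem:core}. A pool uses each column at most once, so $\nnz(B_i)\le\nnz(A)$, and $\hat B_i$ is computed within the same bound. Steps 2 and 3 work on matrices whose dimensions are $\poly(k/(\eps\delta))$. Copying $C$ and $R$ in sparse form takes $O(\nnz(A)+m+n)$ time. The total is
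\[
O\big(\nnz(A)+m+n+\poly(k/(\eps\delta))\big).
\]

\subsection{Error bounds}

\begin{theorem}\label{thm:main}
Algorithm 1 runs in time $O(\nnz(A)+m+n+\poly(k/(\eps\delta)))$. With probability at least $1-\delta$, it returns a $(k,\eps)$-CUR of size $O(s^*(\eps/2))$.
\end{theorem}

\subsubsection{Intermediate results}
The first lemma turns two spectral bounds into a Frobenius bound of rank $k$.

\begin{lemma}\label{lem:struct}
If $\TS{A-P_CA}\le\kappa_s/2$ and $\TS{A-AP_R}\le\kappa_s/2$, then some $U$ of rank at most $k$ satisfies $\FS{A-CUR}\le\tau_k+\Phi(s)$.
\end{lemma}
\begin{proof}
Let $j$ attain the minimum in~\eqref{eq:psi}, and let $P$ project onto the range of $P_CA_j$. Then $\rank(P)\le j$, and $PAP_R=CUR$ for $U=C^\dagger PAR^\dagger$. The row spaces of $A-A_j$ and $A_j$ are orthogonal, so
\[
\FS{A-PA}\le\FS{A-P_CA_j}=\tau_j+\FS{(I-P_C)A_j}\le\tau_j+j\kappa_s/2 .
\]
It follows that
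$\FS{A-PAP_R}=\FS{A-PA}+\FS{PA(I-P_R)}\le\tau_j+j\kappa_s$.
\end{proof}

Let $\mathcal E$ be the event that both calls to $\mathit{Pool}$ succeed and that
\begin{equation}\label{eq:gram}
(1-\xi)B_i\T B_i\preceq\hat B_i\T\hat B_i\preceq(1+\xi)B_i\T B_i\qquad(i=1,2).
\end{equation}
By Lemmas~\ref{lem:pool} and~\ref{lem:embed}(a), $\mathcal E$ has probability at least $1-20\delta_0$. On $\mathcal E$, \eqref{eq:poolb} and~\eqref{eq:gram} give
\begin{equation}\label{eq:tails}
|\tau_j(\hat B_i)-\tau_j|\le7\xi\tau_j\qquad(0\le j\le K,\ i=1,2).
\end{equation}

\begin{lemma}\label{lem:size}
On $\mathcal E$, the integer chosen in Step 2 satisfies $s\le s^*(\eps/2)$ and $\Phi(s)\le0.65\eps\tau_k$.
\end{lemma}
\begin{proof}
Step 2 tests an estimate of the ratio $1+\Phi(s)/\tau_k$. By~\eqref{eq:psi} and~\eqref{eq:tails}, for every $s\le K$ the estimate is correct within the factor $(1+7\xi)/(1-7\xi)\le1+0.03\eps$. The integer $s^*(\eps/2)\le K$ passes the test, because $(1+0.03\eps)(1+0.5\eps)\le1+0.6\eps$. Any integer that passes has true ratio at most $(1+0.03\eps)(1+0.6\eps)\le1+0.65\eps$.
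\end{proof}

\begin{lemma}\label{lem:spec}
On $\mathcal E$, the matrices of Step 3 satisfy $\TS{A-P_CA}\le\kappa_s/2$ and $\TS{A-AP_R}\le\kappa_s/2$.
\end{lemma}
\begin{proof}
Let $B=B_1$, $\hat B=\hat B_1$, $J=\mathit{Select}(\hat B,s)$, and $Z=\hat B_J^\dagger\hat B$. The columns of $B-B_JZ$ lie in the range of $B$. Hence~\eqref{eq:gram}, Lemma~\ref{lem:select}, and~\eqref{eq:tails} give
\[
\TS{(I-P_C)B}\le\TS{B-B_JZ}\le\frac{\TS{\hat B-\hat B_JZ}}{1-\xi}\le\frac{1+7\xi}{4(1-\xi)}\,\kappa_s .
\]
Multiplying~\eqref{eq:poola} on both sides by $I-P_C$ gives
\[
(1-\xi)\TS{(I-P_C)A}\le\TS{(I-P_C)B}+\xi\kappa_K .
\]
Since $\kappa_K\le\kappa_s$ and $\xi\le1/500$, the first claim follows. The second is the same argument for $A\T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
The running time was established in Subsection~\ref{sec:time}. With probability at least $1-23\delta_0=1-\delta$, the event $\mathcal E$ holds and $\mathit{Core}$ succeeds. In that case $c,r=O(s)=O(s^*(\eps/2))$, by Lemmas~\ref{lem:select} and~\ref{lem:size}. Lemmas~\ref{lem:core}, \ref{lem:struct}, \ref{lem:size}, and~\ref{lem:spec} give $\rank(U)\le k$ and
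\[
\FS{A-CUR}\le(1+10\xi)\big(\tau_k+\Phi(s)\big)\le(1+0.02\eps)(1+0.65\eps)\tau_k\le(1+\eps)\tau_k .
\]
This completes the proof. \qed

\section{Lower bound}\label{sec:lower}

We now build a hard matrix for each prescribed spectrum. We first deduce the theorem from two constructions, Lemmas~\ref{lem:near} and~\ref{lem:far}, and then prove those lemmas. Throughout this section, $s\ge1$ is fixed and
\[
\kappa=\kappa_{3000s},\qquad w_i=\min\{\lambda_i,\kappa\},\qquad \phi=\Phi(3000s)=\sum_{i\le k}w_i .
\]
A CUR decomposition is \emph{admissible} if its size is at most $s$ and $\rank(U)\le k$. Its \emph{excess} is $\FS{A-CUR}-\tau_k$. The excess is nonnegative, so we may assume that $\kappa>0$.

\begin{theorem}\label{thm:lower}
Let $\sigma_1\ge\dots\ge\sigma_\rho>0$, $1\le k<\rho$, $s\ge1$, and $m,n\ge2\rho$. There is a matrix $A\in\R^{m\times n}$ with this spectrum for which every admissible decomposition has excess at least $\Phi(3000s)/600$.
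\end{theorem}
\begin{proof}
Zero rows and columns do not help a CUR decomposition, so it suffices to find a square matrix of order at most $2\rho$.

Suppose that $k\le s$. If $kw_k\ge277\phi/600$, use the matrix of Lemma~\ref{lem:near}. Otherwise use the matrix of Lemma~\ref{lem:far}, which gives excess at least $(1/4-277/1200)\phi\ge\phi/600$.

If $s<k$, every admissible decomposition has $\rank(U)\le s$. The case just proved, with target rank $s$, gives a matrix for which
\[
\FS{A-CUR}\ge\tau_s+\frac1{600}\sum_{i\le s}w_i
=\tau_k+\sum_{s<i\le k}\lambda_i+\frac1{600}\sum_{i\le s}w_i\ge\tau_k+\frac\phi{600}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Apply Lemma~\ref{lem:select} to $A$ and $A\T$ with $s=s^*(\eps)$. Lemma~\ref{lem:struct} then gives $N(\eps)=O(s^*(\eps))$. Theorem~\ref{thm:lower} with $s=N(\eps)$ gives $\Phi(3000N(\eps))\le600\eps\tau_k$. That is, $s_0:=s^*(600\eps)\le3000N(\eps)$.

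Now let $k\lambda_k>600\eps\tau_k$. Then $\Phi(s_0)<k\lambda_k$, so $\kappa_{s_0}<\lambda_k$ and $\Phi(s_0)=k\kappa_{s_0}$. Hence
\[
\Phi(1200s_0)\le k\kappa_{s_0}/1200\le\eps\tau_k/2 .
\]
Thus $s^*(\eps)\le s^*(\eps/2)\le1200s_0=O(N(\eps))$.
\end{proof}

\subsection{Intermediate results}
Let $\ell$ be a power of two. The orthogonal Walsh matrix $W\in\R^{\ell\times\ell}$ has entries $W_{ja}=\ell^{-1/2}(-1)^{\langle j,a\rangle}$ for $0\le j,a<\ell$, where $\langle j,a\rangle$ is the inner product of the binary expansions. The first lemma says that a sparse vector with a large zeroth Walsh coefficient must also have large later coefficients.

\begin{lemma}\label{lem:walsh}
Let $t\ge1$ be an integer, let $x\in\R^\ell$ have at most $t$ nonzero entries, and let $\hat x=Wx$. For all $\mu_1\ge\dots\ge\mu_{\ell-1}\ge0$,
\[
\sum_{j\ge1}\mu_j\hat x_j^2\ \ge\ \frac{\hat x_0^2}{2t}\sum_{j\ge2t}\mu_j .
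\]
\end{lemma}
\begin{proof}
Let $q\le\ell$ be a power of two, and let $y_b$ be the sum of the $x_a$ with $a\equiv b\pmod q$. At most $t$ of the $y_b$ are nonzero. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sum_{j<q}\hat x_j^2=\frac q\ell\sum_by_b^2\ge\frac q{\ell t}\Big(\sum_by_b\Big)^2=\frac qt\,\hat x_0^2 .
\]
Given $1\le J<\ell$, choose $q$ with $(J+1)/2<q\le J+1$. Then
\[
\sum_{j=1}^J\hat x_j^2\ge\frac{\max\{J+1-2t,\,0\}}{2t}\,\hat x_0^2 .
\]
This is the claim when $\mu$ is the indicator of $\{1,\dots,J\}$. Every nonnegative nonincreasing $\mu$ is a nonnegative combination of such indicators.
\end{proof}

The second lemma is a standard uncertainty principle; compare~\cite{Kas,LV}.

\begin{lemma}\label{lem:kashin}
For every $h\ge1$ there is an orthogonal $Q\in\R^{h\times h}$ in which every submatrix with at most $h/1000$ rows and at most $h/1000$ columns has spectral norm at most $1/2$.
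\end{lemma}
\begin{proof}
There is nothing to prove for $h<1000$. Otherwise let $q=\lfloor h/1000\rfloor$ and let $Q$ be Haar distributed. For fixed unit vectors $x,y$, the bound on the measure of a spherical cap gives $\Pr[|x\T Qy|>1/4]\le2e^{-h/32}$.

In each coordinate subspace of dimension $q$, take a $1/4$-net of the unit sphere with at most $9^q$ points. The norm of a $q\times q$ submatrix is at most twice the maximum of $|x\T Qy|$ over the two corresponding nets. The nets have at most $(9eh/q)^q\le(9000e)^{h/1000}$ points in total. So the probability of failure is at most $2(9000e)^{h/500}e^{-h/32}\le2e^{-h/100}<1$.
\end{proof}

The third lemma describes nearly optimal rank-$k$ approximations. It needs no gap after $\sigma_k$.

\begin{lemma}\label{lem:stable}
Let $\Sigma=\diag(\sigma_1,\sigma_2,\dots)$ be square of order at least $\rho$. Let $\rank(M)\le k$ and $\eta=\FS{\Sigma-M}-\tau_k$, and let $P$ project onto the column space of $M$. Then
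\begin{equation}\label{eq:identity}
\eta=\FS{P\Sigma-M}+\sum_{i\le k}(\lambda_i-\lambda_k)(1-P_{ii})+\sum_{i>k}(\lambda_k-\lambda_i)P_{ii}+\lambda_k(k-\tr P),
\end{equation}
and every term on the right is nonnegative. Moreover,
\begin{equation}\label{eq:offdiag}
\sum_{i<j}\big(|\lambda_i-\lambda_k|+|\lambda_j-\lambda_k|\big)P_{ij}^2\le\eta,
\qquad \FS{P\Sigma-\Sigma P}\le2\eta .
\end{equation}
\end{lemma}
\begin{proof}
By the Pythagorean theorem, $\FS{\Sigma-M}=\FS{P\Sigma-M}+\sum_i\lambda_i(1-P_{ii})$. Subtracting $\tau_k$ and rearranging gives~\eqref{eq:identity}.

Both $P_{ii}$ and $1-P_{ii}$ are at least $P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$. Substituting this in~\eqref{eq:identity} gives the first bound in~\eqref{eq:offdiag}. The second follows from the first, because $\FS{P\Sigma-\Sigma P}=2\sum_{i<j}(\sigma_i-\sigma_j)^2P_{ij}^2$ and $(\sigma_i-\sigma_j)^2\le|\lambda_i-\lambda_j|$.
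\end{proof}

\subsection{The two constructions}

\begin{lemma}\label{lem:near}
There is a square matrix of order at most $2\rho$, with the given spectrum, for which every admissible decomposition has excess at least $kw_k/277$.
\end{lemma}
\begin{proof}
\emph{The matrix.} Let $h\ge k$ be the number of indices with $\sigma_i\ge\sigma_k/2$. Let $\ell$ be the least power of two with $\ell h\ge\rho$, so that $\ell h<2\rho$. Put $H=\{1,\dots,h\}$, $T=\{h+1,\dots,\ell h\}$, and $\Sigma=\diag(\sigma_1,\dots,\sigma_{\ell h})$. Subscripts $H$ and $T$ denote the corresponding blocks. In particular $\TN{\Sigma_H^{-1}}\le2/\sigma_k$. With $Q$ from Lemma~\ref{lem:kashin}, set
\[
O_1=W\otimes I_h,\qquad O_2=\begin{pmatrix}Q&0\\0&I\end{pmatrix}O_1,\qquad A=O_2\T\Sigma O_1 .
\]
For $1\le b\le h$, let \emph{group} $b$ consist of the indices $jh+b$ with $0\le j<\ell$. The matrix $O_1$ applies $W$ within each group.

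Fix an admissible decomposition with excess $\eta$, and let $M=O_2(CUR)O_1\T$. Then $\rank(M)\le k$ and $\FS{\Sigma-M}=\tau_k+\eta$.

\emph{Constraints on the column and row spaces.} Let $t=\lfloor1000s/h\rfloor$. Call a group \emph{light} if it contains at most $t$ selected columns, and \emph{heavy} otherwise. There are at most $s/(t+1)<h/1000$ heavy groups.

Every vector in the column space of $M$ has the form $a=\Sigma O_1x$, with $x$ supported on the selected columns. Let $z=(O_1x)_H=\Sigma_H^{-1}a_H$. We claim that each light group $b$ satisfies
\[
\sum_{j\ge1}a_{jh+b}^2\ge\kappa z_b^2 .
\]
If $t=0$, then $z_b=0$ and the claim is trivial. If $t\ge1$, apply Lemma~\ref{lem:walsh} with $\mu_j=\lambda_{jh+b}$. This $\mu_j$ is at least the average of $\lambda_i$ over $(j+1)h<i\le(j+2)h$. Hence
\[
\frac1{2t}\sum_{j\ge2t}\mu_j\ge\frac{\tau_{(2t+1)h}}{2th}\ge\kappa,
\]
where we used $(2t+1)h\le3000s$. This proves the claim.

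Let $L_1$ be the coordinate projector of $\R^h$ onto the light groups. Summing the claim over these groups gives
\begin{equation}\label{eq:col}
\TS{a_T}\ge\kappa\TS{L_1\Sigma_H^{-1}a_H}\qquad\text{for all $a$ in the column space of }M .
\end{equation}
A vector in the row space of $M$ has the form $\Sigma O_2y$, with $y$ supported on the selected rows. The same argument gives
\begin{equation}\label{eq:row}
\TS{a_T}\ge\kappa\TS{L_2\Sigma_H^{-1}a_H}\qquad\text{for all $a$ in the row space of }M ,
\end{equation}
where $L_2$ projects onto the span of the vectors $Qe_b$ for which group $b$ contains at most $t$ selected rows.

Lemma~\ref{lem:kashin} gives $\TN{(I-L_1)(I-L_2)}\le1/2$. Any two projectors satisfy $\TN{P_1+P_2}\le1+\TN{P_1P_2}$. Applying this to $I-L_1$ and $I-L_2$, we obtain
\begin{equation}\label{eq:cover}
L_1+L_2\succeq\tfrac12I_h .
\end{equation}

\emph{Consequences of a small excess.} Let $P$ and $P'$ project onto the column space and the row space of $M$, and let $\theta=\sqrt{\eta/w_k}$. Lemma~\ref{lem:stable} applies both to $(M,P)$ and to $(M\T,P')$.

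For $i\in H$ and $j\in T$ we have $\lambda_j<\lambda_k/4$, and so $|\lambda_i-\lambda_k|+|\lambda_j-\lambda_k|\ge3\lambda_i/4$. Apply~\eqref{eq:col} to the first $h$ columns of $P\Sigma$, and use~\eqref{eq:offdiag}:
\[
\kappa\FS{L_1\Sigma_H^{-1}P_{HH}\Sigma_H}\le\sum_{i\in H,\,j\in T}\lambda_iP_{ij}^2\le\frac{4\eta}3 .
\]
Also by~\eqref{eq:offdiag},
\[
\FN{\Sigma_H^{-1}P_{HH}\Sigma_H-P_{HH}}\le\frac2{\sigma_k}\FN{P\Sigma-\Sigma P}\le2\sqrt2\,\theta .
\]
Since $2/\sqrt3+2\sqrt2<4$, these two bounds and their counterparts from~\eqref{eq:row} give
\begin{equation}\label{eq:four}
\FN{L_1P_{HH}}\le4\theta,\qquad \FN{L_2P'_{HH}}\le4\theta .
\end{equation}

Next we show that $P$ and $P'$ nearly agree on $H$. By~\eqref{eq:identity} and~\eqref{eq:offdiag},
\[
\FN{\Sigma(P-P')}\le\FN{\Sigma P-P\Sigma}+\FN{P\Sigma-M}+\FN{M-\Sigma P'}\le(2+\sqrt2)\sqrt\eta .
\]
Thus $\FN{P_{HH}-P'_{HH}}\le7\theta$, and~\eqref{eq:four} yields $\FN{L_2P_{HH}}\le11\theta$. By~\eqref{eq:cover},
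\[
\FS{P_{HH}}\le2\big(\FS{L_1P_{HH}}+\FS{L_2P_{HH}}\big)\le274\,\theta^2 .
\]

On the other hand, \eqref{eq:identity} implies $\eta\ge\frac34\lambda_k\sum_{j\in T}P_{jj}+\lambda_k(k-\tr P)$. The $j$th row of $P$ has squared norm $P_{jj}$, and $\FS{P}=\tr P$. Therefore
\[
\FS{P_{HH}}\ge\tr P-2\sum_{j\in T}P_{jj}\ge k-\frac83\,\theta^2 .
\]
The last two displays give $k\le277\,\theta^2$, which is the assertion.
\end{proof}

If $\lambda_k$ is much smaller than $\kappa$, then $kw_k$ can be much smaller than $\phi$. The second construction covers this case. It gives the $i$th singular value a share of the tail proportional to $w_i$.

\begin{lemma}\label{lem:far}
Let $k\le s$. There is a square matrix of order at most $2\rho$, with the given spectrum, for which every admissible decomposition has excess at least $\phi/4-kw_k/2$.
\end{lemma}
\begin{proof}
\emph{The matrix.} Let $t=\lceil2s\kappa/\phi\rceil$. Since $\phi\le k\kappa\le s\kappa$, we have $t\le3s\kappa/\phi$ and $(4t+1)\phi\le13s\kappa$. We also have $\sum_{j>k}w_j\ge13s\kappa$. Indeed, if $\lambda_{3000s}\ge\kappa$, this sum is at least $(3000s-k)\kappa$. Otherwise it is at least $\tau_{3000s}=3000s\kappa$.

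Divide $k+1,\dots,\rho$ into consecutive sets $T_1,\dots,T_k$, closing $T_i$ as soon as $\sum_{j\in T_i}w_j\ge4tw_i$. Every summand is at most $w_i$, so $T_i$ uses weight at most $(4t+1)w_i$. By the bounds above, the indices do not run out. Add any remaining indices to $T_k$.

Let $\Sigma_i$ be the diagonal matrix with entries $\sigma_i$, then $(\sigma_j)_{j\in T_i}$, then as few zeros as make its order a power of two. Let $W_i$ be the Walsh matrix of that order, and set
\[
A=\diag(\Sigma_1W_1,\dots,\Sigma_kW_k).
\]
This matrix has the required spectrum and order. For $i\le k$, its $i$th left singular vector $u_i$ can be taken to be the first coordinate vector of block $i$.

\emph{The excess.} Fix an admissible decomposition with excess $\eta$, and let $P$ project onto the column space of $CUR$. Call block $i$ \emph{light} if it contains at most $t$ selected columns. There are at most $s/t\le\phi/(2\kappa)$ other blocks, and each has $w_i\le\kappa$. Hence $\sum_{i\text{ light}}w_i\ge\phi/2$.

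Let $a=Ax$, with $x$ supported on the selected columns, and let block $i$ be light. Let $z$ be the zeroth Walsh coefficient of the part of $x$ in this block, so that $u_i\T a=\sigma_iz$. Apply Lemma~\ref{lem:walsh} with the weights $(w_j)_{j\in T_i}$, padded with zeros. After the first $2t-1$ weights are removed, their sum is still at least $2tw_i$. Since $\lambda_j\ge w_j$, we obtain $\TS{a}\ge(\lambda_i+w_i)z^2$.

This holds for every $a$ in the range of $P$. Therefore $u_i\T Pu_i\le\lambda_i/(\lambda_i+w_i)$, and so
\[
1-u_i\T Pu_i\ge\frac{w_i}{\lambda_i+w_i}\ge\frac{w_i}{2\lambda_i}.
\]
Now apply~\eqref{eq:identity} in the bases of singular vectors of $A$. For $i\le k$ we have $\lambda_kw_i/\lambda_i\le\min\{\lambda_k,\kappa\}=w_k$. Hence
\[
\eta\ge\sum_{i\text{ light}}(\lambda_i-\lambda_k)\frac{w_i}{2\lambda_i}\ge\frac12\sum_{i\text{ light}}(w_i-w_k)\ge\frac\phi4-\frac{kw_k}2 .\qedhere
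\]
\end{proof}

\paragraph{Remark.} The optimality in Corollary~\ref{cor:opt} is over all matrices with a given spectrum. An individual matrix may admit a smaller decomposition. A diagonal matrix, for example, needs only $k$ columns and $k$ rows. Theorem~\ref{thm:lower} shows that any further improvement of the size, beyond constant factors in $s$ and $\eps$, must depend on more than the nonzero singular values.

\end{document}
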